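\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\hP}{\widehat\Psi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\unc}{unc}
\setlist{itemsep=2pt,topsep=3pt}

\title{One Anchor at Any Precision:\\ Federated Learning for Mixed Regression with Arbitrary Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much data a client must hold for federated learning to recover its model when the features are arbitrary. We work with mixed regression: there are $k$ unknown clusters, many clients with two data points, and one anchor client with $n$ points. Earlier polynomial-time algorithms need well-conditioned features with bounded moments. We remove both assumptions. An anchor with $n=\tilde O(k/\epsilon)$ points competes with its best linear predictor on all but an $\epsilon$ fraction of its distribution, and this is optimal up to logarithmic factors. With $n=\tilde O(k^2/\epsilon)$, a bound that does not depend on the dimension, the condition number or the precision, the anchor can run any deterministic algorithm based on population averages. This covers Lipschitz convex losses and exact noiseless regression. The latter becomes NP-hard if the other clients hold one point instead of two. The anchor's own averages cannot be estimated precisely. The key step is to compute numbers that are certified to be precise averages of a slight reweighting of its distribution.
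\end{abstract}

\section{Introduction}

Clustered federated learning (FL) trains one model for each of $k$ hidden groups of clients \cite{GCYR20}. Its promise is that a client with far fewer than $d$ data points can obtain an accurate $d$-dimensional model. Su, Xu and Yang \cite{SXY22} proved this for mixed regression from any initialization. Their coarse estimate uses many clients with two points each, which reveal a $k$-dimensional subspace, and an \emph{anchor} client with $\tilde O(k)$ points, which locates its own gradient in that subspace. They assume sub-Gaussian features whose covariance eigenvalues are all of order one. Later work allows heavier tails and drops the separation between clusters \cite{JSK23}, but keeps a moment condition and a bounded condition number.

These assumptions exclude much of the heterogeneity that motivates clustering. A word that is common in one group of users may be rare or absent in another. Polynomial features are ill-conditioned and heavy-tailed. In general, no common preconditioner repairs $k$ different covariance matrices.

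There are two reasons to suspect that some such assumption is needed. First, an ill-conditioned problem requires precise gradients, whereas an anchor with $n$ points knows its own averages only to within $n^{-1/2}$. Other clients cannot change this. If the clusters are two known coins with biases $\frac12\pm\delta$, the anchor still needs about $\delta^{-2}$ tosses to learn which one it holds. Second, mixed regression with arbitrary features is NP-hard already for $k=2$ \cite{YCS14}. We show that neither obstacle applies once two-point clients and an anchor are both available.

\paragraph{Contributions}
\begin{itemize}
\item We give a polynomial-time algorithm for least squares that needs no condition number bound, no moment comparison, no separation and no linear model. It uses one anchor with $\tilde O(k/\epsilon)$ points and may give up on an $\epsilon$ fraction of the anchor's distribution. The scale of the data enters only through its logarithm (Theorem~\ref{thm:peel}).
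\item We show that local data volume need not depend on precision at all. With $\tilde O(k^2/\epsilon)$ anchor points, any number of adaptively chosen averages can be answered to any precision, consistently with one slight reweighting of the anchor's distribution (Theorem~\ref{thm:cert}). The anchor size is then independent of the dimension and the bit length in exact regression, of the Lipschitz constant in convex learning, and of the margin in classification (Theorem~\ref{thm:global}).
\item We prove that both kinds of clients are needed. The anchor must hold $\Omega(k/\epsilon)$ points however many two-point clients there are, and one-point clients do not suffice unless $\mathsf{NP}=\mathsf{RP}$ (Theorem~\ref{thm:lower}).
\end{itemize}
The price is paid in the numbers of two-point clients and of communication rounds. Both are polynomials of large degree, which we have not optimized.

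\section{Related Work}

\noindent{\bf Mixed Regression from Batches:}
Kong et al.\ \cite{KSS20} combined small and medium batches for isotropic Gaussian features, and \cite{SXY22} allowed the covariance to depend on the cluster. The closest result is due to Jain et al.\ \cite{JSK23}. For clusters of weight at least $p$, they use $\tilde O(d/p^2)$ two-point clients and $\tilde O(\sqrt k/p)$ clients with $\tilde O(\sqrt k)$ points. They assume a linear model, $L_4$--$L_2$ hypercontractivity and a bounded condition number. List-decodable regression from batches \cite{DJKS23,DKK25} tolerates adversarial clients, under moment and conditioning assumptions of the same kind.

\noindent{\bf One Point per Client:}
For standard Gaussian features, mixed regression can now be learned in polynomial time \cite{DK25,CQW26}. For Gaussian features with different well-conditioned covariances, the algorithm of \cite{LL18} is exponential in $k^2$. These methods rely on Gaussian moment identities.

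\noindent{\bf Arbitrary Distributions:}
Deng and Qiao \cite{DQ24} study collaborative classification with $k$ labeling functions, where the learner may draw more samples from any client. They prove that empirical risk minimization is NP-hard and give efficient algorithms in special cases, such as identical marginals. On a finite domain, pair correlations have long been used to learn the span of $k$ distributions \cite{KS04,RSS14}, at a cost polynomial in the domain size. Our domain is $\R^d$. Our model also contains the soft clusters of \cite{MNB21}.

\noindent{\bf Techniques:}
We take the two-point cross moment from \cite{KSS20,SXY22} and the determinant potential from linear bandits \cite{APS11}. Discarding outliers to improve conditioning goes back to \cite{BFKV98,DV04}, and recursive preconditioning appears in \cite{KLSU19}. We also use Minsker's matrix mean estimator \cite{Min18} and Blackwell's approachability argument \cite{Bla56}. Access to data through averages is Kearns' statistical query model \cite{Kea98}. The new ingredients are the conversion of discarded regions into measurements (Lemma~\ref{lem:peel}) and the reweighting certificate (Lemma~\ref{lem:cert}).

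\section{Problem Formulation}

A data point is a vector $u=(\phi(x),y)\in\R^D$, where $D=d+1$ and $\phi$ is any feature map. There are $k$ unknown distributions $P_1,\dots,P_k$ on $\R^D$. Each \emph{light} client independently draws a hidden vector $z$ from an unknown law on the probability simplex. It holds two independent points $u,u'$ from $P_z=\sum_jz_jP_j$.

The \emph{anchor} client has a fixed hidden vector $z_*$ and holds $n$ independent points from $P_*=P_{z_*}$. The parameter server (PS) knows $k$ and a number $p\in(0,1]$ such that
\begin{equation}\label{eq:p}
p\,z_*z_*^\top\preceq\Pi\triangleq\E[zz^\top].
\end{equation}
The main case is that of hard clusters, where $z$ and $z_*$ are standard basis vectors. Then \eqref{eq:p} says that the anchor's cluster has weight at least $p$, and it places no restriction on the other clusters. To learn all clusters of weight at least $p$, run our algorithms for $\lceil p^{-1}\log(k/\beta)\rceil$ anchors with random labels. These meet every such cluster with probability at least $1-\beta$.

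We write $\E_*$ for expectation under $P_*$, and
\[
S=\E_*[uu^\top],\qquad \cR(\theta)=\E_*(y-\ip{\theta}{\phi(x)})^2 .
\]
Without moment assumptions, $\cR$ can be dominated by events that no client has observed, even when $k=1$. We therefore bound the loss on a set $Z$ with $P_*(Z)\ge1-\epsilon$, and compare it with the best loss on the whole distribution.

\noindent{\bf Notations:}
Throughout, $\epsilon,\tau,\beta\in(0,\frac12]$, and $C$ is a sufficiently large absolute constant. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F,\|\cdot\|_*$ denote the Frobenius and nuclear norms. We put $\|a\|_\Lambda=\|\Lambda^{1/2}a\|$ and $\|f\|_\infty=\sup_u\|f(u)\|$, where a matrix-valued $f$ is treated as the vector of its entries. Running time counts operations on real numbers, including elementary functions and eigendecompositions.

\section{Main Results}

We propose two algorithms with a common plan. The PS looks for a region of the data space about which it is too uncertain, and removes it tentatively. If the uncertainty disappears before much mass is gone, the removal is kept. Otherwise, the removed regions together form a \emph{probe}, a function whose mean the anchor can measure with few points. The PS then restores the regions and starts again. Only $\tilde O(k)$ probes can arise.

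\subsection{Coordinates from two-point clients}

For a bounded function $f:\R^D\to\R^m$, define
\[
\Psi[f]=\big[\E_{P_1}f,\dots,\E_{P_k}f\big]\,\Pi^{1/2}\in\R^{m\times k}.
\]
By \eqref{eq:p}, $z_*=\Pi^{1/2}a^*$ for some $a^*$ with $\|a^*\|\le p^{-1/2}$. The map $\Psi$ is linear, and
\begin{equation}\label{eq:psi}
\E_*f=\Psi[f]a^*,\qquad \E[f(u)f(u')^\top]=\Psi[f]\Psi[f]^\top,\qquad \|\Psi[f]\|_F\le\|f\|_\infty .
\end{equation}
Thus light clients determine $\Psi$ up to a rotation, and the anchor has only $k$ unknown coordinates. The next lemma needs no eigengap.

\begin{lemma}\label{lem:oracle}
Let $f_1,\dots,f_N$ be chosen adaptively, with $\|f_t\|_\infty\le F$. Using $\mathrm{poly}(N,F,k,1/\zeta,\log\frac1\beta)$ light clients and polynomial time, the PS can answer each $f_t$ with a matrix $\hP[f_t]$ so that the following holds with probability at least $1-\beta/2$. For every $t$ there is an orthogonal matrix $O_t$, determined by the model and the history up to time $t$, with $\|\hP[f_s]-\Psi[f_s]O_t\|_F\le\zeta$ for all $s\le t$.
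\end{lemma}

We call this \emph{querying} $f_t$. When analyzing a step whose last query is $f_t$, we replace $\Psi[f]$ and $a^*$ by $\Psi[f]O_t$ and $O_t^\top a^*$. This preserves \eqref{eq:psi} and gives
\begin{equation}\label{eq:acc}
\|\hP[f]-\Psi[f]\|_F\le\zeta\quad\text{for every $f$ queried so far.}
\end{equation}

Each probe $g_s$ comes with an estimate $X_s$ of $\Psi[g_s]$. After $t$ probes, the information matrix is $\Lambda_t=\lambda I_k+\sum_{s\le t}X_s^\top X_s$. We use two standard facts about it.

\begin{lemma}\label{lem:ridge}
\begin{enumerate}[label=(\alph*)]
\item If $\|X_s\Lambda_{s-1}^{-1/2}\|_F\ge1$ and $\|X_s\|_F^2\le K\lambda$ for all $s\le t$, where $K\ge1$, then $t\le2k\log_2(2K)$.
\item For all vectors $a$ and $y_1,\dots,y_t$,
\[
\Big\|\Lambda_t^{-1}\sum_sX_s^\top y_s-a\Big\|_{\Lambda_t}\le\sqrt\lambda\,\|a\|+\Big(\sum_s\|y_s-X_sa\|^2\Big)^{1/2}.
\]
\end{enumerate}
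\end{lemma}

Both lemmas are proved in Appendix~\ref{app:oracle}. Our algorithms stop if they exceed the resource bounds proved below or meet an undefined operation. This happens only on the failure events.

\subsection{Federated peeling}

Suppose we know a crude bound $S\preceq RI$, and fix $0<\delta\le R/2$. Algorithm~\ref{alg:peel} maintains a set $Z$ and a matrix $B\succ0$ with
\begin{equation}\label{eq:inv}
\E_*[uu^\top\one_Z]\preceq B,
\end{equation}
and tightens $B$ over $H=\lceil\log_2(R/\delta)\rceil$ rounds. Its parameters are
\[
\epsilon_0=\frac{\epsilon}{2H},\quad \tau_0=\frac\tau6,\quad J=\Big\lceil\frac12\log_2\frac D{\epsilon_0}\Big\rceil,\quad \Gamma=2^J,\quad \omega=\frac{4(J+1)}{\sqrt{\epsilon_0}},\quad \lambda=\frac{p\tau_0^2}{16\omega^2},
\]
\[
T=\Big\lceil2k\log_2\frac{8\Gamma^2}\lambda\Big\rceil,\qquad \zeta=\frac{\sqrt\lambda}{2\Gamma\sqrt T},\qquad b=\Big\lceil\frac{16\omega^2}{\tau_0^2}\log\frac{4DH}\beta\Big\rceil .
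\]

\begin{algorithm}[htb]
\caption{Federated peeling (FedPeel)}\label{alg:peel}
Start with $B=RI$ and $Z=\R^D$, and repeat the following round $H$ times.
\begin{enumerate}
\item Put $\tilde u=B^{-1/2}u$ and $Z\gets Z\cap\{\|\tilde u\|\le\Gamma\}$. Forget all probes and set $\Lambda=\lambda I$.
\item \emph{(New pass.)} Set $Z'\gets Z$ and $c\gets0$.
\item \emph{(Test.)} Query $\tilde u\tilde u^\top\one_{Z'}$. Reshape the columns of the answer into $D\times D$ matrices and symmetrize them, obtaining $N_1,\dots,N_k$. Let
\[
\textstyle\mathcal M(a)=\sum_ja_jN_j,\qquad A_j=\mathcal M(\Lambda^{-1/2}e_j),\qquad V=\sum_jA_j^2 .
\]
If $\|V\|\le\omega^2$, go to Step 6.
\item \emph{(Peel.)} Let $v$ be a top unit eigenvector of $V$. Split $Z'$ into the slabs $Y_0=Z'\cap\{|\ip v{\tilde u}|\le1\}$ and $Y_i=Z'\cap\{2^{i-1}<|\ip v{\tilde u}|\le2^i\}$, $1\le i\le J$. Query each $h_i=2^{-i}\ip v{\tilde u}\,\tilde u\,\one_{Y_i}$, and select the $h_i$ that maximizes $2^i\|\hP[h_i]\Lambda^{-1/2}\|_F$. Set $Z'\gets Z'\setminus Y_i$ and $c\gets c+4^{1-i}$. If $c\le\epsilon_0$, go to Step 3.
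\item \emph{(New probe.)} Stack the functions selected in this pass into a probe $g$, and stack their answers into $X$. Set $\Lambda\gets\Lambda+X^\top X$ and go to Step 2.
\item \emph{(Estimate.)} Let $g_1,\dots,g_t$ be the probes. From $t$ fresh points $u_1,\dots,u_t$, the anchor forms
\[
\textstyle Q=\mathcal M\big(\Lambda^{-1}\sum_sX_s^\top g_s(u_s)\big).
\]
It combines $b$ independent copies of $Q$ into $\widehat M$ by the estimator \eqref{eq:minsker}. The PS sets $B\gets B^{1/2}(\widehat M+2\tau_0I)B^{1/2}$ and $Z\gets Z'$.
\end{enumerate}
\textbf{Output:} $B$, $Z$, and the minimizer $\hat\theta$ of $(\theta,-1)^\top B\,(\theta,-1)$.
\end{algorithm}

\begin{theorem}\label{thm:peel}
Suppose that $S\preceq RI$ and
\begin{equation}\label{eq:n1}
n\ge C\,\frac{kH^2}{\epsilon\tau^2}\log^4\frac{DH}{p\epsilon\tau\beta}.
\end{equation}
The running time of Algorithm~\ref{alg:peel} and the number of light clients are polynomial in $d,k,H,\frac1p,\frac1\epsilon,\frac1\tau,\log\frac1\beta$. With probability at least $1-\beta$,
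\begin{equation}\label{eq:sandwich}
P_*(Z)\ge1-\epsilon\qquad\text{and}\qquad \E_*[uu^\top\one_Z]\preceq B\preceq(1+\tau)S+\delta I .
\end{equation}
Consequently, for every $\theta\in\R^d$,
\begin{equation}\label{eq:risk}
\E_*\big[(y-\ip{\hat\theta}{\phi(x)})^2\one_Z\big]\le(1+\tau)\cR(\theta)+\delta(1+\|\theta\|^2).
\end{equation}
\end{theorem}

The matrix $V$ bounds the variance of $Q$. A slab responsible for a large $V$ may be so rare that the anchor has no point in it. The main step of the proof is that disjoint rare slabs can be measured together at no extra cost in variance.

\begin{lemma}\label{lem:peel}
Suppose that \eqref{eq:acc} holds, and that \eqref{eq:inv} holds at the start of a round. Then each pass selects at most $\Gamma^2$ functions, and each probe satisfies $\E_*[gg^\top]\preceq I$. Step 6 is reached with at most $T$ probes and with $P_*(Z\setminus Z')\le\epsilon_0$.
\end{lemma}

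\begin{proof}
By \eqref{eq:inv}, $\E_*[\tilde u\tilde u^\top\one_Z]\preceq I$. Hence $\E_*[h_ih_i^\top]\preceq I$, and $P_*(Y_i)\le4^{1-i}$ by Markov's inequality. It follows that $P_*(Z\setminus Z')\le c$, and $c\le\epsilon_0$ whenever Step 3 is run. Each selection adds at least $4/\Gamma^2$ to $c$, so a pass makes at most $1+\epsilon_0\Gamma^2/4\le\Gamma^2$ selections.

The functions selected in one pass have disjoint supports. Therefore $\E_*[gg^\top]$ is block diagonal and at most $I$. For the same reason $\|g\|_\infty\le\Gamma$. By \eqref{eq:acc} and \eqref{eq:psi},
\begin{equation}\label{eq:X}
\|X-\Psi[g]\|_F\le\Gamma\zeta,\qquad \|X\|_F\le2\Gamma .
\end{equation}

Now consider Step 4. We have $\sum_i2^ih_i=\tilde u\tilde u^\top v\,\one_{Z'}$, and symmetrizing does not increase the error in \eqref{eq:acc}. So the matrix $[N_1v,\dots,N_kv]$ is within $(1+2\Gamma)\zeta$ of $\sum_i2^i\hP[h_i]$ in Frobenius norm. Also $\|[N_1v,\dots,N_kv]\Lambda^{-1/2}\|_F^2=v^\top Vv>\omega^2$. Thus
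\[
\sum_{i=0}^J2^i\|\hP[h_i]\Lambda^{-1/2}\|_F\ge\omega-\frac{3\Gamma\zeta}{\sqrt\lambda}\ge\frac\omega2=\frac{2(J+1)}{\sqrt{\epsilon_0}} .
\]
The selected function therefore has $\|\hP[h_i]\Lambda^{-1/2}\|_F^2\ge4^{1-i}/\epsilon_0$. Summing over a pass that ends in Step 5 gives $\|X\Lambda^{-1/2}\|_F^2\ge c/\epsilon_0>1$. Lemma~\ref{lem:ridge}(a) and \eqref{eq:X} now bound the number of probes by $T$.
\end{proof}

The rest of the proof of Theorem~\ref{thm:peel} is in Appendix~\ref{app:peel}.

\subsection{Federated certification}

We now remove every dependence of $n$ on the dimension and the precision, and go beyond least squares. An \emph{averaging algorithm} $\cA$ is a deterministic algorithm that adaptively requests the means of at most $q$ functions with values in $[-1,1]$. Gradient descent is an example.

\begin{theorem}\label{thm:cert}
Let $\cA$ be an averaging algorithm and $\delta\in(0,\frac12]$. Suppose that
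\begin{equation}\label{eq:n2}
n\ge C\,\frac{k^2}{\epsilon\tau^2}\log^3\frac{k}{p\epsilon\tau\beta}.
\end{equation}
With probability at least $1-\beta$, Algorithm~\ref{alg:cert} returns a set $Z$ with $P_*(Z)\ge1-\epsilon$ and a complete run of $\cA$, with requests $f_i$ and answers $\alpha_i$, for which the following holds. There is a single function $\chi:\R^D\to[1-\tau,1+\tau]$ such that
\[
\big|\alpha_i-\E_*[\chi\one_Zf_i]\big|\le\delta\quad\text{for every }i .
\]
The numbers of light clients, operations, runs of $\cA$ and evaluations of its requests are polynomial in $q,k,\frac1\delta,\frac1p,\frac1\epsilon,\frac1\tau,\log\frac1\beta$.
\end{theorem}

None of $d$, $q$ and $\delta$ appears in \eqref{eq:n2}. This is consistent with the coin example, because $\alpha_i$ need not be close to $\E_*f_i$. The answers are precise for the measure $\chi\one_ZP_*$, which is dominated by $(1+\tau)P_*$. A model with small nonnegative loss under $P_*$ keeps a small loss under this measure, whatever its loss on the other clusters.

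In this subsection and Appendix~\ref{app:cert}, the parameters are
\[
\delta_0=\frac{\delta}{6\sqrt q},\quad \lambda=\frac p9,\quad K_0=\frac4{\sqrt p},\quad K_1=\frac{4\sqrt k}{\tau\epsilon},\quad T=\Big\lceil2k\log_2\frac{8K_1^2}\lambda\Big\rceil,\quad \zeta=\frac{\delta_0}{100K_0K_1\sqrt T},
\]
and $b=\lceil C'k\epsilon^{-1}\tau^{-2}\log^2\frac{k}{p\epsilon\tau\beta}\rceil$ for a large absolute constant $C'$. The algorithm relies on the following subroutine.

\begin{lemma}[Certify or peel]\label{lem:cert}
Suppose that \eqref{eq:acc} holds, $\Lambda\succeq\lambda I$ and $\|\hat a-a^*\|_\Lambda\le1$. Let $G:\R^D\to\R^q$ satisfy $\|G\|\le\one_Z$ pointwise. The procedure {\sf certify}$(G)$ makes polynomially many queries, uses no anchor data, and has one of two outcomes.
\begin{enumerate}[label=(\alph*)]
\item It accepts, and $\|\Psi[G]\hat a-\E_*[\chi G]\|\le5\delta_0$ for some $\chi$ with values in $[1-\tau,1+\tau]$.
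\item It returns a set $Y\subseteq Z$ and a queried function $h:\R^D\to\R^k$ with $\|h\|\le\one_Y$ and
\[
\hat\gamma(h)\triangleq\tr\big(\hP[h]\Lambda^{-1/2}\big)\ge\frac\tau4P_*(Y)+0.4\,\delta_0 .
\]
\end{enumerate}
\end{lemma}

\begin{algorithm}[htb]
\caption{Federated certification (FedCert)}\label{alg:cert}
Split the anchor's data into $T$ batches of $b$ points. Start with $t=0$, $\Lambda=\lambda I$ and $\hat a=0$.
\begin{enumerate}
\item \emph{(New pass.)} Set $Z\gets\R^D$ and $c\gets0$.
\item \emph{(Run.)} Run $\cA$ from the beginning, answering each request $f_i$ with $\alpha_i=\hP[f_i\one_Z]\hat a$. Let $G=q^{-1/2}(f_1,\dots,f_q)\one_Z$, padded with zeros if necessary.
\item \emph{(Test.)} If {\sf certify}$(G)$ accepts, \textbf{output} $Z$ and this run.
\item \emph{(Peel.)} Otherwise it returns $(Y,h)$. Set $Z\gets Z\setminus Y$ and $c\gets c+\hat\gamma(h)$. If $c\le\tau\epsilon/4$, go to Step 2.
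\item \emph{(New probe.)} Increase $t$ by one. With sums over the functions returned in this pass, set
\[
\textstyle g_t=\frac{\sqrt k}c\sum h,\qquad X_t=\frac{\sqrt k}c\sum\hP[h],\qquad \Lambda\gets\Lambda+X_t^\top X_t .
\]
\item \emph{(Estimate.)} For each $s\le t$, the anchor reports the average $\bar g_s$ of $g_s$ over batches $s,\dots,t$. Set $\hat a\gets\Lambda^{-1}\sum_{s\le t}X_s^\top\bar g_s$ and go to Step 1.
\end{enumerate}
\end{algorithm}

By duality, outcome (a) asks that the error in every linear combination $\ip wG$ be small compared with $\E_*|\ip wG|$. A lower bound on $\E_*|\ip wG|$ must itself be estimated, and so has an error of its own. The procedure bounds that error in the same way, and repeats. Each level gains a factor $\tau/2$, so logarithmically many levels suffice. Appendix~\ref{app:cert} proves Lemma~\ref{lem:cert} and Theorem~\ref{thm:cert}.

\subsection{Global convergence}

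Neither algorithm needs an initial estimate. Together they give the following learning guarantees.

\begin{theorem}\label{thm:global}
Each of the following is achieved with probability at least $1-2\beta$. The running time and the number of light clients are polynomial in $d,k,\frac1p,\frac1\epsilon,\frac1\tau,\frac1\beta$ and in the quantities listed in brackets.
\begin{enumerate}[label=(\roman*)]
\item \emph{Least squares} $[\log(R/\delta)]$. If $S\preceq RI$, then \eqref{eq:sandwich} and \eqref{eq:risk} are achieved as soon as $n$ satisfies either \eqref{eq:n1} or \eqref{eq:n2}.
\item \emph{Untrimmed risk} $[L,\log(R/\delta)]$. Suppose also that $\E_*\ip wu^4\le L(\E_*\ip wu^2)^2$ for all $w$, and take $\epsilon=\tau^2/L$ in (i). Let $\theta^*$ minimize $\cR$. Then
\[
\E_*\ip{\hat\theta-\theta^*}{\phi(x)}^2\le4\tau\,\cR(\theta^*)+2\delta(1+\|\theta^*\|^2).
\]
\item \emph{Exact regression} $[\log K]$. Suppose that $P_*$ is supported on integer vectors of norm at most $K\ge2$ that satisfy $y=\ip{\theta^*}{\phi(x)}$. Under \eqref{eq:n2} with $\tau=\frac12$, we find $\hat\theta$ with $P_*(y\ne\ip{\hat\theta}{\phi(x)})\le3\epsilon$.
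\item \emph{Convex losses} $[Lr/\delta]$. Let $\ell(\theta;u)\ge0$ be $P_*$-integrable and convex in $\theta$ on the ball $\|\theta\|\le r$, with computable subgradients of norm at most $L$. Under \eqref{eq:n2}, we find $\hat\theta$ and $Z$ with $P_*(Z)\ge1-\epsilon$ and
\[
(1-\tau)\,\E_*[\ell(\hat\theta;u)\one_Z]\le(1+\tau)\min_{\|\theta\|\le r}\E_*\ell(\theta;u)+\delta .
\]
\end{enumerate}
\end{theorem}

For example, suppose that $\|\phi(x)\|\le1$ and that the anchor's labels are linearly separable with margin $\gamma$. Part (iv) with the hinge loss, $r=1/\gamma$, $\tau=\frac12$ and $\delta=\epsilon$ gives classification error at most $3\epsilon$. The anchor size depends on neither $d$ nor $\gamma$.

\begin{remark}[Comparison to previous work]
The condition in (ii) is invariant under linear maps. It holds with $L=3$ for jointly Gaussian $(\phi(x),y)$ with any covariance, singular or not. In the model of \cite{SXY22} it holds with $L=O(1)$, after adding independent Gaussian noise at the scale of the existing noise if necessary. A small constant $\tau$ then gives their coarse estimate with the same anchor size $\tilde O(k)$.

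The difference lies in the role of conditioning. Moment descent \cite{SXY22} and clipped gradient descent \cite{JSK23} take a number of steps polynomial in the condition number, and use fresh anchor data in each step. In \eqref{eq:n1} the dependence is polylogarithmic, and in \eqref{eq:n2} there is none. On well-conditioned problems those methods remain preferable, since their number of light clients is nearly linear in $d$.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\alph*)]
\item Let $k\ge2$ be a power of two, $d\ge k-1$, $\epsilon\le\frac1{16}$ and $n\le(k-1)/(32\epsilon)$. For every estimator with any number of light clients, there are $k$ noiseless linear clusters of equal weight, with $\|u\|^2\le2$ and $\|\theta_j^*\|^2=k-1$, on which
\[
P_*\big(|y-\ip{\hat\theta}{\phi(x)}|\ge1\big)>2\epsilon\quad\text{with probability at least }1/7 .
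\]
\item Let $k=2$, $p=\frac12$ and $\epsilon=\beta=\frac1{10}$. Suppose that a randomized polynomial-time algorithm in the bit model achieves Theorem~\ref{thm:global}(iii) with an anchor of constant size when all other clients hold one point. Then $\mathsf{NP}=\mathsf{RP}$.
\end{enumerate}
\end{theorem}

The event in (a) contradicts \eqref{eq:risk} with $\delta=\epsilon/k$ and $P_*(Z)\ge1-\epsilon$. Hence, for constant $\tau$, the anchor size in Theorem~\ref{thm:peel} is optimal up to logarithmic factors. We do not know whether $k^2$ can be reduced to $k$ in Theorem~\ref{thm:cert}. Theorems~\ref{thm:global} and~\ref{thm:lower} are proved in Appendices~\ref{app:global} and~\ref{app:lower}.

\appendix

\section{Coordinates and the information matrix}\label{app:oracle}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
At time $t$, stack $f_1,\dots,f_t$ into $f$, and let $\Sigma=\Psi[f]\Psi[f]^\top$. Let $\widehat\Sigma$ be the symmetrized average of $f(u)f(u')^\top$ over $m$ fresh light clients. Each term has mean $\Sigma$ and Frobenius norm at most $NF^2$. A variance bound and McDiarmid's inequality give, with probability at least $1-\beta/(2N)$,
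\[
\|\widehat\Sigma-\Sigma\|_F\le NF^2\big(1+\sqrt{2\log(2N/\beta)}\big)/\sqrt m .
\]
Let $\Sigma'=\Phi_t\Phi_t^\top$, where $\Phi_t$ has $k$ columns, be a positive semidefinite matrix of rank at most $k$ nearest to $\widehat\Sigma$ in Frobenius norm. Since $\Sigma$ is also such a matrix, $\|\Sigma'-\Sigma\|_*\le2\sqrt{2k}\,\|\widehat\Sigma-\Sigma\|_F$.

The matrices $\Phi_t^\top\Psi[f]$ and $\Sigma'^{1/2}\Sigma^{1/2}$ have the same nonzero singular values. Minimizing over orthogonal $O$, we get
\[
\min_O\|\Phi_t-\Psi[f]O\|_F^2=\tr\Sigma'+\tr\Sigma-2\|\Sigma'^{1/2}\Sigma^{1/2}\|_*\le\|\Sigma'^{1/2}-\Sigma^{1/2}\|_F^2\le\|\Sigma'-\Sigma\|_* .
\]
The last step is the Powers--St{\o}rmer inequality \cite{PS70}, valid for any two positive semidefinite matrices. For polynomial $m$ the right side is at most $\zeta_0^2$, where $\zeta_0=\zeta/(2N)$.

Next, multiply $\Phi_t$ on the right by the orthogonal matrix that brings its rows for $f_1,\dots,f_{t-1}$ closest to $\Phi_{t-1}$. One singular value decomposition finds this matrix. The remaining distance is at most $2\zeta_0$, because both are within $\zeta_0$ of rotations of the same matrix. Answer with the rows of $\Phi_t$ that belong to $f_t$.

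The answer given at time $s$ is within $2(t-s)\zeta_0$ of the corresponding rows of $\Phi_t$. It is therefore within $2N\zeta_0=\zeta$ of $\Psi[f_s]O_t$, where $O_t$ attains the minimum above for the rotated $\Phi_t$. A union bound over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
(a) Since $\det(I+W)\ge1+\tr W$ for $W\succeq0$, each probe at least doubles $\det\Lambda$. The arithmetic--geometric mean inequality gives $2^t\le\det(\Lambda_t/\lambda)\le(1+tK/k)^k$. With $x=t/k$, this yields $2^x\le K(1+x)\le2K\cdot2^{x/2}$, so $x\le2\log_2(2K)$.

(b) Stack the $X_s$ into $X$ and the $y_s$ into $y$. The left side equals $\|\Lambda_t^{-1/2}(X^\top(y-Xa)-\lambda a)\|$. Now use $\|\Lambda_t^{-1/2}X^\top\|\le1$ and $\|\Lambda_t^{-1/2}\|\le\lambda^{-1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:peel}}\label{app:peel}

We use the following result of Minsker \cite[Theorem 3.1 and (3.11)]{Min18}. Let $Q_1,\dots,Q_b$ be independent copies of a symmetric $D\times D$ random matrix $Q$ with $\|\E Q^2\|\le\nu^2$. Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ act on eigenvalues. For $\varrho>0$ and $\vartheta=\nu^{-1}\sqrt{\varrho/b}$,
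\begin{equation}\label{eq:minsker}
\widehat M=\frac1{b\vartheta}\sum_{i=1}^b\psi(\vartheta Q_i)\quad\text{satisfies}\quad \Pr\big(\|\widehat M-\E Q\|\ge\nu\sqrt{\varrho/b}\big)\le2De^{-\varrho/2}.
\end{equation}
Step 6 takes $\nu^2=2\omega^2$ and $\varrho=2\log(4DH/\beta)$.

\begin{lemma}\label{lem:est}
Condition on a history that reaches Step 6 and satisfies the hypotheses of Lemma~\ref{lem:peel}. Let $M=\E_*[\tilde u\tilde u^\top\one_{Z'}]$. Then $\|\widehat M-M\|\le\tau_0$ with probability at least $1-\beta/(2H)$.
\end{lemma}

\begin{proof}
For a unit vector $v$, Cauchy--Schwarz gives $\|\sum_j\xi_jA_jv\|\le\|\xi\|(v^\top Vv)^{1/2}$. Hence $\|\mathcal M(a)\|\le\omega\|a\|_\Lambda$ for all $a$. Write $Q=\mathcal M(\hat a)$ with $\hat a=\Lambda^{-1}\sum_sX_s^\top g_s(u_s)$, and let $\bar a=\E\hat a$.

\emph{Bias.} Lemma~\ref{lem:ridge}(b) with $y_s=\E_*g_s=\Psi[g_s]a^*$, together with \eqref{eq:X}, gives
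\[
\|\bar a-a^*\|_\Lambda\le\frac{\sqrt\lambda+\sqrt T\,\Gamma\zeta}{\sqrt p}=\frac{3\tau_0}{8\omega}.
\]
By \eqref{eq:acc}, $\|\mathcal M(a^*)-M\|\le\zeta/\sqrt p\le\tau_0/8$. Thus $\|\E Q-M\|\le\tau_0/2$. Since $0\preceq M\preceq I$, we also have $\|\E Q\|\le2$.

\emph{Variance.} Let $\Omega$ be the covariance matrix of $\Lambda^{1/2}\hat a$. The points $u_s$ are independent and $\E_*[g_sg_s^\top]\preceq I$, so $\Omega\preceq\Lambda^{-1/2}(\sum_sX_s^\top X_s)\Lambda^{-1/2}\preceq I$. Writing $I-\Omega=\sum_r\xi^{(r)}\xi^{(r)\top}$, we get
\[
V-\E(Q-\E Q)^2=\sum_{i,j}(I-\Omega)_{ij}A_iA_j=\sum_r\Big(\sum_j\xi^{(r)}_jA_j\Big)^2\succeq0 .
\]
Therefore $\|\E Q^2\|\le\omega^2+4\le2\omega^2$. By \eqref{eq:minsker} and the choice of $b$, $\|\widehat M-\E Q\|\le\tau_0/2$ with the stated probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peel}]
The invariant \eqref{eq:inv} holds initially. Suppose that it holds at the start of a round, and that \eqref{eq:acc} and the conclusion of Lemma~\ref{lem:est} hold in that round. Step 1 discards mass at most $D/\Gamma^2\le\epsilon_0$ by Markov's inequality. Step 6 discards mass at most $\epsilon_0$ by Lemma~\ref{lem:peel}. The new matrix $B'$ satisfies
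\begin{equation}\label{eq:rec}
\E_*[uu^\top\one_{Z'}]+\tau_0B\preceq B'\preceq\E_*[uu^\top\one_{Z'}]+3\tau_0B\preceq S+\tfrac\tau2B .
\end{equation}
So $B'\succ0$ and the invariant is preserved. After $H$ rounds the discarded mass is at most $\epsilon$, and
\[
B\preceq(1-\tau/2)^{-1}S+2^{-H}RI\preceq(1+\tau)S+\delta I .
\]
This proves \eqref{eq:sandwich}. With $w=(\theta,-1)$ and $\hat w=(\hat\theta,-1)$, the left side of \eqref{eq:risk} is at most $\hat w^\top B\hat w\le w^\top Bw$, which is at most the right side.

There are at most $H(T+1)(\Gamma^2+1)(J+2)$ queries, each bounded by $\Gamma^2$, so Lemma~\ref{lem:oracle} needs polynomial resources. Every set involved is described by polynomially many slabs and ellipsoids. The failure probability is at most $\beta/2+H\cdot\beta/(2H)=\beta$. The anchor uses at most $HTb$ points, which is bounded by the right side of \eqref{eq:n1}.
\end{proof}

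\section{Analysis of federated certification}\label{app:cert}

\subsection{Proof of Lemma~\ref{lem:cert}}

For a bounded function $f$, and a bounded $\R^k$-valued function $h$, define
\[
\widehat Pf=\Psi[f]\hat a,\qquad \unc(f)=\|\Psi[f]\Lambda^{-1/2}\|_F,\qquad \gamma(h)=\tr\big(\Psi[h]\Lambda^{-1/2}\big).
\]
The hypothesis $\|\hat a-a^*\|_\Lambda\le1$ gives
\begin{equation}\label{eq:unc}
\|\widehat Pf-\E_*f\|\le\unc(f).
\end{equation}
It also gives $\|\hat a\|\le p^{-1/2}+\lambda^{-1/2}=K_0$, and we have $\|\Lambda^{-1/2}\|\le K_0$. Since $\sqrt kK_0\zeta\le0.01\delta_0$, a query estimates each of $\widehat Pf$, $\Psi[f]\Lambda^{-1/2}$ and $\gamma(h)$ to within $0.01\delta_0$. Put
\[
s_0=\lceil\log_2(K_0/\delta_0)\rceil,\qquad r_0=\lceil4K_0^2/\delta_0^2\rceil,\qquad m_0=\lceil100\sqrt kK_0/\delta_0\rceil,
\]
and use the convention $0/0=0$. The procedure is Algorithm~\ref{alg:sub}.

\begin{algorithm}[htb]
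\caption{{\sf certify}$(G)$}\label{alg:sub}
Let $\sigma_0\equiv1$. For $s=0,\dots,s_0-1$:
\begin{enumerate}
\item Query $\sigma_sG^\top$. Reshape the $k$ columns of $\hP[\sigma_sG^\top]\Lambda^{-1/2}$ into matrices with $q$ columns, and stack them vertically into $\widehat A$. Factor $\widehat A=U\Xi$, where $U$ has at most $q$ orthonormal columns.
\item Set $W_0=0$. For $r=0,\dots,r_0-1$, let
\[
\sigma^{(r)}=\frac{W_rG}{\|W_rG\|},\qquad E_r=\Xi-\frac\tau2\,\hP[\sigma^{(r)}G^\top]\hat a,
\]
where the last term is reshaped like $\Xi$. If $\ip{W_r}{E_r}>\delta_0\|W_r\|_F$, stop and return the pair $(Y,h)$ constructed in Case 2 below. Otherwise set $W_{r+1}=W_r+E_r$.
\item Set $\sigma_{s+1}=r_0^{-1}\sum_{r<r_0}\sigma^{(r)}$.
\end{enumerate}
If all $s_0$ levels are completed, accept.
\end{algorithm}

Every $\sigma_s$ has norm at most one and at most $q$ coordinates. Its description consists of $G$ and at most $r_0$ matrices. The procedure therefore takes polynomial time, and all its queries are bounded by one.

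\smallskip\noindent{\bf Case 1: the procedure accepts.}
Fix a level $s$. We have $\|E_r\|_F\le(1+\tau/2)(1+\zeta)K_0\le2K_0$, and no stopping test succeeded. Hence
\[
\|W_{r+1}\|_F^2\le(\|W_r\|_F+\delta_0)^2+4K_0^2 .
\]
By induction, $\|W_r\|_F\le r\delta_0+2K_0\sqrt r$. So the average of the $E_r$ has norm at most $2\delta_0$, and
\begin{equation}\label{eq:approach}
\Big\|\Xi-\frac\tau2\widehat P[\sigma_{s+1}G^\top]\Big\|_F\le2.01\,\delta_0 .
\end{equation}

Let $w$ be a unit vector and put $x_s=\unc(\sigma_s\ip wG)$. Let $A$ be defined like $\widehat A$, with $\Psi$ in place of $\hP$. Then $x_s=\|Aw\|\le\|\Xi w\|+0.01\delta_0$. Using \eqref{eq:approach}, then \eqref{eq:unc} and $\|\sigma_{s+1}\|\le1$,
\[
x_s\le\frac\tau2\big\|\widehat P[\sigma_{s+1}\ip wG]\big\|+3\delta_0\le\frac\tau2\big(\E_*|\ip wG|+x_{s+1}\big)+3\delta_0 .
\]
Iterate this, using $\tau/2\le1/4$ and $x_{s_0}\le K_0$. Together with \eqref{eq:unc}, we obtain
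\[
\ip w{\widehat PG-\E_*G}\le x_0\le\tau\,\E_*|\ip wG|+5\delta_0 .
\]
The right side is the support function, at $w$, of the set
\[
\big\{\E_*[\eta G]+\xi:\ \|\eta\|_\infty\le\tau,\ \|\xi\|\le5\delta_0\big\},
\]
where $\eta$ ranges over scalar functions. This set is convex, and it is compact by weak-$*$ compactness in $L^\infty(P_*)$. Since $w$ was arbitrary, the set contains $\widehat PG-\E_*G$. Taking $\chi=1+\eta$ proves (a).

\smallskip\noindent{\bf Case 2: a stopping test succeeds at level $s$ and step $r$.}
Then $W_r\ne0$. Let $W=W_r/\|W_r\|_F$ and $\rho(u)=\|WG(u)\|$, so that $0\le\rho\le\one_Z$. Split $UW$ into $k$ blocks $W^{(1)},\dots,W^{(k)}$ matching those of $\widehat A$. Define $\eta:\R^D\to\R^k$ by $\eta_j=\sigma_s^\top W^{(j)}G$. Then
\[
\|\eta\|\le\|UWG\|=\rho,\qquad \gamma(\eta)=\ip{UW}{A},\qquad \ip{UW}{\widehat A}=\ip W\Xi,\qquad \ip W{\sigma^{(r)}G^\top}=\rho .
\]
The test therefore implies $\gamma(\eta)-\frac\tau2\widehat P\rho\ge0.98\,\delta_0$.

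For $1\le i\le m_0$, let $Y_i=\{\rho\ge i/m_0\}\subseteq Z$. The averages over $i$ of $\one_{Y_i}$ and of $\one_{Y_i}\eta/\rho$ are uniformly within $1/m_0$ of $\rho$ and $\eta$. By \eqref{eq:psi} and the choice of $m_0$, such a perturbation changes $\widehat P$ and $\gamma$ by at most $0.01\delta_0$. So the numbers
\[
\gamma(\one_{Y_i}\eta/\rho)-\tfrac\tau2\widehat P\one_{Y_i}
\]
have average at least $0.96\delta_0$. The procedure estimates each to within $0.02\delta_0$ by two queries, and lets $Y$ be the set with the largest estimate. The true value for $Y$ is at least $0.92\delta_0$.

Let $e\in\R^k$ be the normalization of $(\hP[\one_Y]\Lambda^{-1/2})^\top$, so that $\gamma(\one_Ye)\ge\unc(\one_Y)-0.02\delta_0$. The procedure queries and returns
\[
h=\tfrac12\one_Y\big(\eta/\rho+\tfrac\tau2e\big).
\]
We have $\|h\|\le\one_Y$. By \eqref{eq:unc},
\[
\gamma(h)\ge\tfrac\tau4\big(\widehat P\one_Y+\unc(\one_Y)\big)+0.45\,\delta_0\ge\tfrac\tau4P_*(Y)+0.45\,\delta_0 .
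\]
Since $\hat\gamma(h)\ge\gamma(h)-0.01\delta_0$, this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:cert}}

We use the vector Bernstein inequality \cite[Lemma 2]{SZ07}. For $m$ independent copies of a random vector $\xi$ with $\|\xi\|\le K$ and $\E\|\xi\|^2=\nu^2$, the sample mean is within $2K\varrho/m+\sqrt{2\nu^2\varrho/m}$ of $\E\xi$ with probability at least $1-2e^{-\varrho}$.

The functions returned in one pass have disjoint supports, and $c>\tau\epsilon/4$ in Step 5. Hence $\|g_s\|_\infty\le K_1$. The probe $g_s$ is fixed before batches $s,s+1,\dots$ are used, so it is independent of them. Take $\varrho=\log(4T^2/\beta)$. With probability at least $1-\beta/2$, for all $s\le t\le T$ the average $\bar g_s$ over batches $s,\dots,t$ satisfies
\begin{equation}\label{eq:bern}
\|\bar g_s-\E_*g_s\|^2\le\frac{8K_1^2\varrho^2}{(t-s+1)^2b^2}+\frac{4\varrho\,\E_*\|g_s\|^2}{(t-s+1)\,b}.
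\end{equation}
We work on this event and on the event of Lemma~\ref{lem:oracle}.

We show by induction that $\|\hat a-a^*\|_\Lambda\le1$ throughout each pass. In the first pass this norm is $\sqrt\lambda\|a^*\|\le\frac13$. Suppose the bound has held so far, and that the current pass ends with the probe $g_t$. By Lemma~\ref{lem:cert}(b), the pass returned at most $1+\tau\epsilon/(1.6\delta_0)\le1/\delta_0$ functions, and their sets $Y$ have total mass at most $4c/\tau$. Therefore
\begin{equation}\label{eq:probe}
\E_*\|g_t\|^2\le\frac k{c^2}\cdot\frac{4c}\tau\le\frac{16k}{\epsilon\tau^2},\qquad \|X_t-\Psi[g_t]\|_F\le\frac{K_1\zeta}{\delta_0}=\frac{\sqrt p}{400\sqrt T},\qquad \|X_t\|_F\le2K_1 .
\end{equation}
By construction $\tr(X_t\Lambda_{t-1}^{-1/2})=\sqrt k$. This matrix is $k\times k$, so its Frobenius norm is at least one. Lemma~\ref{lem:ridge}(a) gives $t\le T$.

Summing \eqref{eq:bern} over $s$ and using \eqref{eq:probe}, we get for large enough $C'$
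\[
\sum_{s\le t}\|\bar g_s-\E_*g_s\|^2\le\frac{14K_1^2\varrho^2}{b^2}+\frac{64k\varrho(1+\log T)}{\epsilon\tau^2b}\le\frac19 .
\]
Lemma~\ref{lem:ridge}(b) and \eqref{eq:probe} now give $\|\hat a-a^*\|_\Lambda\le\frac13+\frac13+\frac1{400}<1$. This derivation uses the rotation only through \eqref{eq:acc}, so it remains valid for every later rotation in Lemma~\ref{lem:oracle}. The induction is complete.

There are thus at most $T+1$ passes, each with at most $1+1/\delta_0$ runs of $\cA$, and the last pass ends with acceptance. At that moment $\frac\tau4(1-P_*(Z))\le c\le\tau\epsilon/4$, so $P_*(Z)\ge1-\epsilon$. By Lemma~\ref{lem:cert}(a),
\[
|\alpha_i-\E_*[\chi\one_Zf_i]|\le0.01\delta_0+5\delta_0\sqrt q\le\delta .
\]
The number of queries is polynomial. Membership in $Z$ is decided by evaluating the removed sets in order, which takes polynomially many operations and evaluations of requests. The anchor uses at most $Tb$ points, which is bounded by the right side of \eqref{eq:n2}. \qed

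\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

(i) Under \eqref{eq:n1} this is Theorem~\ref{thm:peel}. Under \eqref{eq:n2}, put $\epsilon'=\epsilon/3$, $\tau'=\tau/4$ and $\Gamma^2=D(H+2)/\epsilon'$. Let $\cA$ start from $B=2RI$ and $Z'=\R^D$, and repeat the following $H+2$ times.
\begin{itemize}
\item Put $\tilde u=B^{-1/2}u$ and intersect $Z'$ with $\{\|\tilde u\|\le\Gamma\}$.
\item Request the entries of $\Gamma^{-2}\tilde u\tilde u^\top\one_{Z'}$ on and above the diagonal. Multiply the answers by $\Gamma^2$ to form a symmetric matrix $\widehat M$.
\item Set $B\gets B^{1/2}(\widehat M+\frac{\tau'}3I)B^{1/2}$, and halt if this is not positive definite.
\end{itemize}
Apply Theorem~\ref{thm:cert} with $\epsilon'$, $\tau'$ and precision $\tau'/(6D\Gamma^2)$. Let $\mu=\chi\one_ZP_*$, whose second moment matrix is at most $(1+\tau')S\preceq2RI$. In the returned run, each $\widehat M$ is within $\tau'/6$ of $\int_{Z'}\tilde u\tilde u^\top d\mu$ in operator norm. Markov's inequality and the recursion \eqref{eq:rec}, applied to $\mu$, give
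\[
\mu(\R^D\setminus Z')\le\epsilon',\qquad \int_{Z'}uu^\top d\mu\preceq B\preceq(1+\tau')^2S+\tfrac\delta2I .
\]
Thus $P_*(Z\cap Z')\ge1-3\epsilon'$. Since $(1+\tau')^2/(1-\tau')\le1+\tau$, the set $Z\cap Z'$ and the matrix $B/(1-\tau')$ satisfy \eqref{eq:sandwich}. Then \eqref{eq:risk} follows as before.

\smallskip
(ii) By Cauchy--Schwarz, the loss of $\hat\theta$ outside $Z$ is at most $\sqrt{L\epsilon}\,\cR(\hat\theta)=\tau\cR(\hat\theta)$. So \eqref{eq:risk} gives $(1-\tau)\cR(\hat\theta)\le(1+\tau)\cR(\theta^*)+\delta(1+\|\theta^*\|^2)$. The claim follows from $\tau\le\frac12$ and $\E_*\ip{\hat\theta-\theta^*}{\phi(x)}^2=\cR(\hat\theta)-\cR(\theta^*)$.

\smallskip
(iii) Apply (i) with $R=K^2$ and $\delta=\epsilon K^{-2D}/(2D)$. Let $\mathcal E$ be the set of integer vectors $u$ with $u^\top B^{-1}u\le D/\epsilon$. By \eqref{eq:sandwich} and Markov's inequality, $P_*(\mathcal E)\ge1-2\epsilon$.

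Let $\mathcal W$ be the span of the support of $P_*$. We claim that $\mathcal E\subseteq\mathcal W$. For a unit vector $v\perp\mathcal W$ we have $v^\top Bv\le\delta$. So every $u\in\mathcal E$ satisfies $\ip vu^2\le\delta D/\epsilon<K^{-2D}$. On the other hand, $\mathcal W$ has a basis of integer vectors of norm at most $K$. The squared distance from $\mathcal W$ to an integer vector outside it is a ratio of two Gram determinants. The numerator is a positive integer and the denominator is at most $K^{2D}$. This proves the claim.

The PS now sums $uu^\top\one_{\mathcal E}$ over the first points of $m=\lceil D/(p\epsilon^2\beta)\rceil$ fresh light clients. Let $\mathcal W'\subseteq\mathcal W$ be the range of the sum. The PS outputs any $\hat\theta$ with $(\hat\theta,-1)\perp\mathcal W'$. One exists, namely $\theta^*$.

Let $\bar P=\E P_z$ and $Y=\mathcal E\setminus\mathcal W'$. Among $m+1$ vectors in $\R^D$, at most $D$ lie outside the span of the others. By exchangeability $\E\bar P(Y)\le D/(m+1)$, so $\bar P(Y)\le p\epsilon^2$ with probability at least $1-\beta$. By \eqref{eq:psi},
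\[
P_*(Y)^2\le p^{-1}\E[P_z(Y)^2]\le p^{-1}\bar P(Y)\le\epsilon^2 .
\]
Hence $P_*(\mathcal W')\ge1-3\epsilon$, and $\hat\theta$ predicts exactly on $\mathcal W'$.

\smallskip
(iv) Let $\cA$ run $m$ steps of projected subgradient descent from the origin with step size $r/(L\sqrt m)$, and output the average iterate $\hat\theta$. In each step it requests the $d$ coordinates of the subgradient divided by $L$. Apply Theorem~\ref{thm:cert} with precision $1/(2\sqrt{dm})$.

In the returned run, each step uses a vector within $L/(2\sqrt m)$ of a subgradient of the convex function $F(\theta)=\E_*[\chi\one_Z\ell(\theta;u)]$. This vector has norm at most $2L$. The usual regret bound for projected subgradient descent gives $F(\hat\theta)\le\min F+4Lr/\sqrt m$. Take $m=\lceil(4Lr/\delta)^2\rceil$, and use $\ell\ge0$ and $1-\tau\le\chi\le1+\tau$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

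(a) Let $m=k-1$. Remove the constant column from the Sylvester--Hadamard matrix of order $k$, obtaining $\mathsf H\in\{\pm1\}^{k\times m}$. Its columns are balanced and pairwise orthogonal, and its first row consists of ones. Draw $s$ uniformly from $\{\pm1\}^m$. Let $\theta_j^*$ have coordinates $s_i\mathsf H_{ji}$ for $i\le m$, and zeros elsewhere. In every cluster, $\phi(x)=e_i$ with probability $16\epsilon/m$ for each $i\le m$, and $\phi(x)=0$ otherwise. The anchor belongs to cluster 1.

The law of a light client's data does not depend on $s$. Indeed, the response to a nonzero feature is a uniform sign. Two such responses are equal if the features agree, and independent if they differ.

The anchor misses a given $e_i$ with probability at least $1-16\epsilon n/m\ge\frac12$. In that case $s_i$ is uniform given all the data, so $|\hat\theta_i-s_i|\ge1$ with probability at least $\frac12$. The fraction of indices $i\le m$ with such an error has mean at least $\frac14$. It therefore exceeds $\frac18$ with probability at least $\frac17$, and the same holds for some fixed $s$. On that event, the features with such an error have mass greater than $2\epsilon$.

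\smallskip
(b) Guruswami and Raghavendra \cite{GR09} proved the following for every constant $\eta\in(0,\frac12)$. Given a system of linear equations with integer coefficients, it is NP-hard to distinguish the case where some assignment satisfies a $1-\eta$ fraction of the equations from the case where no real assignment satisfies more than an $\eta$ fraction. Take $\eta=\frac14$, and view each equation as a data point. Run the supposed algorithm with every data point, including those of the anchor, drawn uniformly from the system.

In the first case, fix a good assignment. Let $P_1$ be uniform on the equations it satisfies, and let $P_2$ be uniform on the rest (or arbitrary, with weight zero, if there are none). The one-point clients are then simulated exactly, and cluster 1 has weight at least $\frac34$. With probability at least $2^{-n}$, all anchor points are satisfied equations. Conditionally on this, the anchor is also simulated exactly. So with probability at least $0.8\cdot2^{-n}$, the output satisfies a fraction at least $\frac34\cdot\frac7{10}>\frac14$ of the system.

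In the second case no output does so. Since $n$ is constant, a constant number of repetitions distinguishes the two cases with one-sided error. \qed

\end{document}
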